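# Asymptotic Guarantees for the Sliced-Wasserstein Distance: Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Nadjahi, Durmus, Şimşekli and Badeau proved that convergence in the Sliced-Wasserstein (SW) distance implies weak convergence on $\mathbb R^d$, and built an asymptotic theory of minimum SW estimators on this theorem. We prove the theorem, in full generality, from one Gaussian identity and Fatou's lemma. The proof needs no subsequence, moment bound or tightness argument, and it does not call on Fourier inversion, Lévy's continuity theorem or the Cramér–Wold theorem. We then give short proofs of the consistency and limit theorems for the estimators. For the expected distance of order $p>1$, an example shows that part of the original consistency statements needs an additional hypothesis.

## 1 Introduction

A minimum distance estimator fits a model $\{\mu_\theta:\theta\in\Theta\}$ to observations $Y_1,\dots,Y_n$ by solving

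$$\hat\theta_n\in\operatorname{argmin}_{\theta\in\Theta}\mathbf D(\hat\mu_n,\mu_\theta),\qquad \hat\mu_n=\frac1n\sum_{i=1}^n\delta_{Y_i},$$

for a distance $\mathbf D$ between probability measures. When $\mu_\theta$ can only be simulated, one minimizes instead the expected distance to the empirical measure $\hat\mu_{\theta,m}$ of $m$ independent draws from $\mu_\theta$. Bernton et al. [1] analyzed both estimators for the Wasserstein distance. Nadjahi et al. [2] did so for the SW distance [3], which averages transport costs over one-dimensional projections. The central new result of [2] is its Theorem 1, which we call the main theorem: *convergence in SW implies weak convergence, with no restriction on the supports.*

Bonnotte [4] had obtained this implication on compact sets. The proof in [2], extended to other divergences in [5], extracts a subsequence along which almost every projection converges. It then passes to characteristic functions, smooths the test functions, and recovers the whole sequence by contradiction. Bayraktar and Guo [6] and Wang [7], on the way to stronger statements, first bound the moments of the sequence. They deduce equicontinuity in the direction of projection and conclude with Lévy's continuity theorem. Quantitative comparisons under moment or support constraints, such as [8, 9], use smoothing together with Plancherel's theorem or Fourier inversion.

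In this paper, we show that the average over directions never has to be converted into information about individual directions. The Gaussian kernel is itself a uniform average, over directions, of Lipschitz functions of one projection. Consequently the density of a Gaussian-smoothed measure, at any given point, is a Lipschitz function of the measure for SW. The main theorem then follows from Fatou's lemma.

We also revisit the statistical results of [2]. For consistency, we replace epi-convergence by the triangle inequality. For the limit theorems, we give a direct proof where [2] cites general theorems of Pollard. Some of these statistical statements need corrections, which we point out where they arise. Theorems 1–6 and assumptions A1–A8 are numbered as in [2].

## 2 Preliminaries and Technical Background

Fix $p\in[1,\infty)$, and let $\mathcal P_p(\mathbb R^d)$ be the set of probability measures with finite $p$-th moment.

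**Weak convergence.** We write $\mu_k\xrightarrow{w}\mu$ if $\int f\,d\mu_k\to\int f\,d\mu$ for all bounded continuous $f$. By the portmanteau lemma [10, Lemma 2.2], each of the following is equivalent to it:

1. $\int f\,d\mu_k\to\int f\,d\mu$ for all Lipschitz $f:\mathbb R^d\to[0,1]$;
2. $\liminf_k\int f\,d\mu_k\ge\int f\,d\mu$ for all continuous $f\ge0$;
3. $\limsup_k\mu_k(C)\le\mu(C)$ for all closed sets $C$.

**Wasserstein distance.** For $\alpha,\beta\in\mathcal P_p(\mathbb R)$, $\mathbf W_p^p(\alpha,\beta)$ is the infimum of $\mathbb E|T-T'|^p$ over all couplings $T\sim\alpha$, $T'\sim\beta$. If $g$ is $L$-Lipschitz, then $|\mathbb Eg(T)-\mathbb Eg(T')|\le L(\mathbb E|T-T'|^p)^{1/p}$, so

$$\Big|\int g\,d\alpha-\int g\,d\beta\Big|\le L\,\mathbf W_p(\alpha,\beta).\tag{1}$$

For the estimators, we also use the classical formulas in terms of quantile and distribution functions [11, Section 2.2]:

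$$\mathbf W_p^p(\alpha,\beta)=\int_0^1|F_\alpha^{-1}-F_\beta^{-1}|^p,\qquad \mathbf W_1(\alpha,\beta)=\int_{\mathbb R}|F_\alpha-F_\beta|.\tag{2}$$

**Sliced-Wasserstein distance.** Let $\sigma$ be the uniform probability on $\mathbb S^{d-1}$, and let $\mu^u$ be the image of $\mu$ under $x\mapsto\langle u,x\rangle$. For $\mu,\nu\in\mathcal P_p(\mathbb R^d)$, set

$$\mathbf{SW}_p^p(\mu,\nu)=\int_{\mathbb S^{d-1}}\mathbf W_p^p(\mu^u,\nu^u)\,d\sigma(u).$$

The triangle inequality for $\mathbf{SW}_p$ follows from (2) and Minkowski's inequality.

**Statistical setting.** The observations are i.i.d. with law $\mu_\star$. Both $\mu_\star$ and the $\mu_\theta$ belong to $\mathcal P_p(\mathbb R^d)$, which covers models supported on a subset of $\mathbb R^d$. The parameter set $\Theta\subset\mathbb R^{d_\theta}$ carries a metric $\rho_\Theta$ for which closed bounded sets are compact.

This compactness property is used tacitly in [2], and minimizers may not exist without it. An example is $\Theta=\{1,2,\dots\}$ with the $0$–$1$ metric, $\mu_j=\delta_{1/j}$ and $\mu_\star=\delta_0$.

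With the expectation taken over the simulated sample only, we set

$$E_m(\nu,\theta)=\mathbb E\,\mathbf{SW}_p(\nu,\hat\mu_{\theta,m}),\qquad e_m(\theta)=E_m(\mu_\theta,\theta).$$

For sets $A_n\subset\Theta$, $\limsup_nA_n$ denotes the set of limits of sequences $\theta_j\in A_{n_j}$ with $n_j\to\infty$.

## 3 Asymptotic Guarantees for Sliced-Wasserstein Estimators

Following [2], a minimizer of $\theta\mapsto\mathbf{SW}_p(\hat\mu_n,\mu_\theta)$ is a *minimum SW estimator* (MSWE), and a minimizer of $E_m(\hat\mu_n,\cdot)$ is a *minimum expected SW estimator* (MESWE). All proofs are in Appendix B.

### 3.1 Topology of the Sliced-Wasserstein distance

We start with the main theorem.

**Theorem 1.** *Let $p\in[1,\infty)$ and $\mu,\mu_1,\mu_2,\ldots\in\mathcal P_p(\mathbb R^d)$. If $\mathbf{SW}_p(\mu_k,\mu)\to0$, then $\mu_k\xrightarrow{w}\mu$.*

The proof, in Appendix B.1, takes two paragraphs and uses no other result of this paper apart from (1). The table compares it with the other routes.

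| Proof | Passage to individual directions | Return to $\mathbb R^d$ |
|---|---|---|
| [2] | a.e. convergent subsequence, argument by contradiction | characteristic functions, Gaussian smoothing, dominated convergence |
| [6, 7] | uniform moment bound, equicontinuity | Lévy's continuity theorem |
| Usual compactness argument | uniform moment bound, Prokhorov's theorem, semi-continuity of SW | Cramér–Wold theorem |
| This paper | not needed | Gaussian smoothing, Fatou's lemma |

The ingredients are classical. Adding a small Gaussian noise is a textbook way to prove Lévy's theorem itself [12, Chapter III], and Gaussian smoothing also appears in [2]. Writing the Gaussian kernel as an average of cosines is the basis of random Fourier features [13]. Estimating a mollified difference of measures by SW goes back to [4]. The closest estimates we know are Zighem's [9, Lemma 3.4 and Remark 3.5], which are $L^1$ bounds for measures on a ball. What we add is the observation that a *pointwise* bound holds on all of $\mathbb R^d$ directly from the definition of SW, and that this bound is enough.

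### 3.2 Existence and consistency of the estimators

We recall the hypotheses of [2].

**A1.** *If $\theta_j\to\theta$ in $\Theta$, then $\mu_{\theta_j}\xrightarrow{w}\mu_\theta$.*

**A2.** *Almost surely, $\mathbf{SW}_p(\hat\mu_n,\mu_\star)\to0$.*

**A3.** *Let $\epsilon_\star=\inf_\theta\mathbf{SW}_p(\mu_\star,\mu_\theta)$. For some $\epsilon>0$, the set $\{\theta:\mathbf{SW}_p(\mu_\star,\mu_\theta)\le\epsilon_\star+\epsilon\}$ is bounded.*

**Theorem 2 (MSWE).** *Assume A1–A3. Almost surely, an MSWE exists for all large $n$, $\inf_\theta\mathbf{SW}_p(\hat\mu_n,\mu_\theta)\to\epsilon_\star$, and*

$$\limsup_n\ \operatorname{argmin}_\theta\mathbf{SW}_p(\hat\mu_n,\mu_\theta)\subset\operatorname{argmin}_\theta\mathbf{SW}_p(\mu_\star,\mu_\theta).$$

The reason is that the empirical criterion converges uniformly on $\Theta$. For MESWE, the simulation error has to be controlled as well.

**A4.** *If $\theta_m\to\theta$ in $\Theta$, then $e_m(\theta_m)\to0$.*

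We also consider a condition that is not stated in [2].

**U.** *Either $p=1$, or $\sup_{\theta\in\Theta}e_m(\theta)\to0$.*

**Theorem 3 (MESWE).** *Assume A1, A2 and A4, and let $m(n)\to\infty$. Almost surely,*

$$\limsup_n\ \operatorname{argmin}_\theta E_{m(n)}(\hat\mu_n,\theta)\subset\operatorname{argmin}_\theta\mathbf{SW}_p(\mu_\star,\mu_\theta).$$

*If A3 and U also hold, then almost surely an MESWE exists for all large $n$, and $\inf_\theta E_{m(n)}(\hat\mu_n,\theta)\to\epsilon_\star$.*

### 3.3 From MESWE to MSWE

We now fix the observations and let the simulated sample grow.

**A5.** *Let $\epsilon_n=\inf_\theta\mathbf{SW}_p(\hat\mu_n,\mu_\theta)$. For some $\epsilon>0$, the set $\{\theta:\mathbf{SW}_p(\hat\mu_n,\mu_\theta)\le\epsilon_n+\epsilon\}$ is bounded.*

**Theorem 4.** *Assume A1 and A4. Then*

$$\limsup_m\ \operatorname{argmin}_\theta E_m(\hat\mu_n,\theta)\subset\operatorname{argmin}_\theta\mathbf{SW}_p(\hat\mu_n,\mu_\theta).$$

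*If A5 and U also hold, then an MESWE exists for all large $m$, and $\inf_\theta E_m(\hat\mu_n,\theta)\to\epsilon_n$.*

Condition U follows from A4 when $\Theta$ is compact. In [2], Theorems 3 and 4 are stated without U, but their proofs bound $e_m(\theta)$ beyond a threshold on $m$ that is taken to be independent of $\theta$. The next result shows that an additional hypothesis is unavoidable.

**Proposition 1.** *For every $p>1$, there is an identifiable model satisfying A1–A5 with $\epsilon_\star=\epsilon_n=1$ such that, for all $n$ and $m$, the infimum of $E_m(\hat\mu_n,\cdot)$ equals $0$ and is not attained.*

### 3.4 Rate of convergence and limit distribution

Here $p=1$, the metric $\rho_\Theta$ induces the Euclidean topology, and $\mu_\star=\mu_{\theta_\star}$ for an interior point $\theta_\star$ of $\Theta$. Let $F_\theta(u,\cdot)$ and $\hat F_n(u,\cdot)$ be the distribution functions of $\mu_\theta^u$ and $\hat\mu_n^u$. Write $\|\cdot\|_1$ for the norm of $\mathcal L^1=L^1(\mathbb S^{d-1}\times\mathbb R,\sigma\otimes\mathrm{Leb})$.

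**A6.** *For every $r>0$, $\inf\{\mathbf{SW}_1(\mu_{\theta_\star},\mu_\theta):\rho_\Theta(\theta,\theta_\star)\ge r\}>0$.*

**A7.** *There is $D_\star=(D_{\star,1},\dots,D_{\star,d_\theta})$, with linearly independent components in $\mathcal L^1$, such that*

$$\|F_{\theta_\star+h}-F_{\theta_\star}-\langle h,D_\star\rangle\|_1=o(\|h\|)\quad\text{as }h\to0.$$

**A8.** *$G_n=\sqrt n(\hat F_n-F_{\theta_\star})$ converges in law in $\mathcal L^1$ to a random element $G_\star$.*

**Theorem 5.** *Under A6–A8,*

$$\sqrt n\,\inf_{\theta\in\Theta}\mathbf{SW}_1(\hat\mu_n,\mu_\theta)\xrightarrow{w}\min_{h\in\mathbb R^{d_\theta}}\|G_\star-\langle h,D_\star\rangle\|_1.$$

**Theorem 6.** *Assume A6–A8, and suppose that the minimum above is almost surely attained at a single point $h_\star$. If the estimator $\hat\theta_n$ is an MSWE with probability tending to one, then $\sqrt n(\hat\theta_n-\theta_\star)\xrightarrow{w}h_\star$.*

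Assumptions A1–A3, which [2] also imposes here, serve only to ensure that an MSWE exists. We have corrected two points in the printed statements, in line with the theorems of Pollard [14] that [2] invokes.

- In [2], the remainder in A7 is only required to tend to $0$. Both $D_\star$ and $2D_\star$ would then qualify, although they lead to the limits $h_\star$ and $h_\star/2$.
- The limiting problem is posed over $\mathbb R^{d_\theta}$ rather than $\Theta$, because $h$ stands for $\sqrt n(\theta-\theta_\star)$.

## 4 Conclusion

The SW distance and the Gaussian kernel are built from the same average over directions. Matching the two averages proves that SW convergence implies weak convergence, without compactness or a continuity theorem. Consistency of the estimators follows from the triangle inequality and semi-continuity, and their limit law follows from a linearization in $\mathcal L^1$.

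## A Preliminary results

The two lemmas below are used only for Theorems 2–4. The conclusions of the first appear in [2] with longer proofs. The second is a standard argument in minimum contrast estimation.

**Lemma 1.** *Assume A1, and let $\nu\in\mathcal P_p(\mathbb R^d)$ and $m\ge1$. Then $\theta\mapsto\mathbf{SW}_p(\nu,\mu_\theta)$ and $\theta\mapsto E_m(\nu,\theta)$ are lower semi-continuous (l.s.c.).*

*Proof.* Let $\theta_j\to\theta$. For each $u$, we have $\mu_{\theta_j}^u\xrightarrow{w}\mu_\theta^u$. Weak convergence on $\mathbb R$ implies almost everywhere convergence of the quantile functions [10, Lemma 21.2]. The first claim follows from (2) and Fatou's lemma on $\mathbb S^{d-1}\times(0,1)$.

Next, $E_m(\nu,\theta)$ is the integral against $\mu_\theta^{\otimes m}$ of the nonnegative function $(z_1,\dots,z_m)\mapsto\mathbf{SW}_p(\nu,\frac1m\sum_i\delta_{z_i})$. By the triangle inequality, this function is $1$-Lipschitz for the norm $\max_i\|z_i\|$. Weak convergence on Euclidean spaces is preserved by finite products [15, Theorem 2.8], so the portmanteau lemma gives the second claim. ∎

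**Lemma 2.** *Let $f,f_n:\Theta\to[0,\infty)$ be l.s.c., with $f_n\to f$ uniformly on compact sets.*

*(a) We have $\limsup_n\operatorname{argmin}f_n\subset\operatorname{argmin}f$.*

*(b) Suppose also that $f_n\ge f-\delta_n$ on $\Theta$ for constants $\delta_n\to0$, and that $K=\{f\le\inf f+\epsilon\}$ is bounded for some $\epsilon>0$. Then $\inf f_n\to\inf f$, and $f_n$ attains its infimum for all large $n$.*

*Proof.* Pointwise convergence gives $\limsup_n\inf f_n\le\inf f$.

(a) Let $\theta_j\in\operatorname{argmin}f_{n_j}$ converge to $\theta$, with $n_j\to\infty$. This sequence and its limit form a compact set, so

$$f(\theta)\le\liminf_jf(\theta_j)=\liminf_jf_{n_j}(\theta_j)\le\inf f.$$

(b) Since $\inf f_n\ge\inf f-\delta_n$, the infima converge. For large $n$, the closed set $\{f_n\le\inf f+\epsilon/2\}$ is nonempty and contained in $K$, hence compact. The l.s.c. function $f_n$ attains its infimum there. ∎

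## B Postponed proofs

### B.1 Proof of Theorem 1

Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$. Write $\xi=RU$, where $U\sim\sigma$ is independent of $R=\|\xi\|$, and note that $\mathbb ER\le\sqrt d$. Since $\langle\xi,z\rangle\sim\mathcal N(0,\|z\|^2)$, we have $e^{-\|z\|^2/2}=\mathbb E\cos\langle\xi,z\rangle$. Fix $s>0$ and put $c_s=(2\pi s^2)^{-d/2}$. If $X\sim\nu$ is independent of $\xi$, then $X+s\xi$ has density

$$q_\nu(a)=c_s\int_{\mathbb R^d}e^{-\|x-a\|^2/(2s^2)}\,d\nu(x)=c_s\,\mathbb E\int_{\mathbb R}\cos\Big(\frac Rs\big(t-\langle U,a\rangle\big)\Big)\,d\nu^U(t),$$

by Fubini's theorem. The cosine is $(R/s)$-Lipschitz in $t$. By (1), independence and Jensen's inequality, for every $a\in\mathbb R^d$,

$$|q_{\mu_k}(a)-q_\mu(a)|\le\frac{c_s}{s}\,\mathbb E\big[R\,\mathbf W_p(\mu_k^U,\mu^U)\big]\le\frac{c_s\sqrt d}{s}\,\mathbf{SW}_p(\mu_k,\mu)\xrightarrow[k\to\infty]{}0.$$

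Now let $f:\mathbb R^d\to[0,1]$ be $L$-Lipschitz. For every $\nu$, we have $|\int fq_\nu-\int f\,d\nu|\le\mathbb E|f(X+s\xi)-f(X)|\le Ls\sqrt d$. Fatou's lemma therefore gives

$$\liminf_k\int f\,d\mu_k\ \ge\ \liminf_k\int fq_{\mu_k}-Ls\sqrt d\ \ge\ \int fq_\mu-Ls\sqrt d\ \ge\ \int f\,d\mu-2Ls\sqrt d.$$

Let $s\to0$, and apply the result to both $f$ and $1-f$. We obtain $\int f\,d\mu_k\to\int f\,d\mu$, so $\mu_k\xrightarrow{w}\mu$. ∎

### B.2 Existence and consistency: proof of Theorems 2, 3 and 4

For Theorems 2 and 3, fix an outcome for which $d_n=\mathbf{SW}_p(\hat\mu_n,\mu_\star)\to0$, and let $f(\theta)=\mathbf{SW}_p(\mu_\star,\mu_\theta)$. All the criteria below are l.s.c. by Lemma 1.

*Theorem 2.* The triangle inequality gives $|\mathbf{SW}_p(\hat\mu_n,\mu_\theta)-f(\theta)|\le d_n$ for all $\theta$. With A3, both parts of Lemma 2 apply.

*Theorem 3.* Assumption A4 implies that $e_m\to0$ uniformly on compact sets. Otherwise there would be $m_1<m_2<\cdots$ and $\theta_{m_j}\to\theta$ with $\inf_je_{m_j}(\theta_{m_j})>0$. Setting $\theta_m=\theta$ at all other indices would contradict A4.

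By the triangle inequality, for every $\nu\in\mathcal P_p(\mathbb R^d)$,

$$|E_m(\nu,\theta)-\mathbf{SW}_p(\nu,\mu_\theta)|\le e_m(\theta).\tag{3}$$

Thus $f_n=E_{m(n)}(\hat\mu_n,\cdot)$ satisfies $|f_n-f|\le d_n+e_{m(n)}$, and Lemma 2(a) applies.

Under U, there are constants $\tau_m\to0$ such that

$$E_m(\nu,\theta)\ge\mathbf{SW}_p(\nu,\mu_\theta)-\tau_m\quad\text{for all }\nu,\theta.\tag{4}$$

If $\sup_\theta e_m(\theta)\to0$, this follows from (3). If $p=1$, it holds with $\tau_m=0$ by the second formula in (2) and Jensen's inequality, because empirical distribution functions are unbiased. Hence $f_n\ge f-d_n-\tau_{m(n)}$, and Lemma 2(b) applies under A3.

*Theorem 4.* Apply Lemma 2 to the sequence $E_m(\hat\mu_n,\cdot)$, indexed by $m$, with limit $\theta\mapsto\mathbf{SW}_p(\hat\mu_n,\mu_\theta)$. Uniform convergence on compact sets follows from (3). The additional hypotheses of part (b) are (4) and A5. ∎

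### B.3 Proof of Proposition 1

Take $d=1$, so that $\mathbf{SW}_p=\mathbf W_p$, and $\Theta=\{1,2,\dots\}$ with the Euclidean distance. Fix $\alpha\in(1/p,1)$ and set

$$\mu_\star=\delta_0,\qquad\mu_j=(1-1/j)\,\delta_0+(1/j)\,\delta_{j^\alpha}.$$

Then $\hat\mu_n=\delta_0$, and $\mathbf{SW}_p(\delta_0,\mu_j)=j^{\alpha-1/p}$ has minimum $1$ and tends to infinity. This gives A2, A3 and A5.

Let $B\sim\mathrm{Binomial}(m,1/j)$ count the nonzero simulated points. For fixed $j$, we have $e_m(j)=j^\alpha\,\mathbb E|B/m-1/j|^{1/p}\to0$. Convergent sequences in $\Theta$ are eventually constant, so A1 and A4 hold. However, for fixed $m$,

$$0<E_m(\delta_0,j)=j^\alpha\,\mathbb E\big[(B/m)^{1/p}\big]\le j^\alpha\,\mathbb P(B\ge1)\le m\,j^{\alpha-1},$$

and the right-hand side tends to $0$ as $j\to\infty$. ∎

### B.4 Limit distribution: proof of Theorems 5 and 6

The localization below follows Pollard's idea [14], and the final step is the usual closed-set argument for minimizers [16, Section 3.2]. Define, for $h\in\sqrt n(\Theta-\theta_\star)$ and $h\in\mathbb R^{d_\theta}$ respectively,

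$$M_n(h)=\big\|G_n-\sqrt n(F_{\theta_\star+h/\sqrt n}-F_{\theta_\star})\big\|_1,\qquad L_n(h)=\|G_n-\langle h,D_\star\rangle\|_1.$$

By (2), $M_n(h)=\sqrt n\,\mathbf{SW}_1(\hat\mu_n,\mu_{\theta_\star+h/\sqrt n})$.

Linear independence provides $c>0$ such that $\|\langle h,D_\star\rangle\|_1\ge2c\|h\|$ for all $h$. Let $\eta(t)$ be the supremum, over $0<\|h\|\le t$, of the remainder in A7 divided by $\|h\|$, and let $\eta(0)=0$. Then $\eta$ is nondecreasing and tends to $0$ at $0$. Choose $r>0$ such that $\Theta$ contains the closed ball of radius $r$ around $\theta_\star$ and $\eta(r)\le c$. Using A7 inside this ball and A6 outside, we find $\delta>0$ with

$$\|F_\theta-F_{\theta_\star}\|_1\ge\min(c\|\theta-\theta_\star\|,\delta)\quad\text{for all }\theta\in\Theta.\tag{5}$$

Put $b_n=2\|G_n\|_1/c$, which is bounded in probability by A8. The event $\Omega_n=\{b_n<\sqrt n\min(r,\delta/c)\}$ thus has probability tending to one. On $\Omega_n$, if $\|h\|>b_n$, then (5) and the choice of $c$ give

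$$M_n(h)\ge\min(c\|h\|,\sqrt n\,\delta)-\|G_n\|_1>\|G_n\|_1=M_n(0),$$

$$L_n(h)\ge2c\|h\|-\|G_n\|_1>\|G_n\|_1=L_n(0).$$

Both minimizations may therefore be restricted to the ball $\|h\|\le b_n$, which lies in the domain of $M_n$. On this ball,

$$|M_n(h)-L_n(h)|\le\kappa_n:=b_n\,\eta(b_n/\sqrt n).\tag{6}$$

Set $\kappa_n=0$ outside $\Omega_n$. Then $\kappa_n\to0$ in probability.

For a nonempty closed set $C\subset\mathbb R^{d_\theta}$ and $g\in\mathcal L^1$, let $\Delta_C(g)=\min_{h\in C}\|g-\langle h,D_\star\rangle\|_1$. The minimum exists because the objective is continuous and coercive in $h$. Each $\Delta_C$ is $1$-Lipschitz on $\mathcal L^1$. Write $\Delta=\Delta_{\mathbb R^{d_\theta}}$.

*Theorem 5.* By (6), $|\inf M_n-\Delta(G_n)|\le\kappa_n$ on $\Omega_n$. Since $\Delta(G_n)\xrightarrow{w}\Delta(G_\star)$ by A8, Slutsky's lemma gives the result.

*Theorem 6.* Let $\hat h_n=\sqrt n(\hat\theta_n-\theta_\star)$. With probability tending to one, $\Omega_n$ holds and $\hat h_n$ minimizes $M_n$, so that $L_n(\hat h_n)\le\Delta(G_n)+2\kappa_n$ by (6). For every nonempty closed $C$, Slutsky's lemma and the portmanteau lemma yield

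$$\begin{aligned}\limsup_n\mathbb P(\hat h_n\in C)&\le\limsup_n\mathbb P\big(\Delta_C(G_n)-\Delta(G_n)-2\kappa_n\le0\big)\\&\le\mathbb P\big(\Delta_C(G_\star)\le\Delta(G_\star)\big)=\mathbb P(h_\star\in C).\end{aligned}$$

The last equality uses the uniqueness of $h_\star$. By the portmanteau lemma again, $\hat h_n\xrightarrow{w}h_\star$. ∎
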